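# Exact medoids of arbitrary data in subquadratic time via a few random deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for the exact medoid in high dimension assume that the average distances of the points are well separated. We show that, for Euclidean distance, a little randomness replaces this assumption. Take any $n$ points in $\mathbb R^d$ and delete each independently with probability $p$. Our algorithm `Med-sieve` finds the exact medoid of the remaining points, with high probability, in time $\tilde O\big(nd\,(nd/p)^{5/13}+nd^3/p\big)$. For $d=n^{o(1)}$ and any $c>0$, deleting $n^c$ random points from a worst-case input therefore makes the problem truly subquadratic. For independent samples from an arbitrary distribution in such dimensions, we obtain time $n^{11/8+o(1)}$. The same bounds hold for every iteration of alternating $k$-medoids with $k=o(\log n)$, from any initialization. All bounds carry a polylogarithmic factor in the ratio of the largest to the smallest distance.

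## 1 INTRODUCTION

Clustering methods summarize a group of points by one representative. When the representative must be a data point, the usual choice is the *medoid*, the point whose total distance to the others is least. A mean takes one pass over the data, but the obvious way to find a medoid looks at every pair. In $k$-medoids clustering this cost returns in each iteration.

`RAND` [5] and Indyk's algorithm [9] find approximate medoids by sampling. For the exact medoid, `TOPRANK` [14] uses about $n^{5/3}$ distance evaluations under an assumption on how the average distances are distributed. `trimed` [13] uses $n^{3/2}2^{\Theta(d)}$ evaluations on samples from a density that is regular near the medoid. Bagaria, Kamath, Ntranos, Zhang and Tse [1] treated the points as arms of a bandit. Their algorithm `Med-dit` uses
$$O\Big(\sum_i\min\{\sigma^2\Delta_i^{-2}\log n,\;n\}\Big)\tag{1}$$
evaluations, where $\Delta_i$ is the excess average distance of point $i$ and $\sigma$ is the sub-Gaussian parameter of a sampled distance. They obtain $O(n\log n)$ under a Gaussian prior on the average distances, and about $n^{3/2}$ under a uniform prior. Baharav and Tse [2] reduce the variance by correlating the samples, and their bound also depends on the gaps $\Delta_i$.

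Fast summation methods do not remove these assumptions. Multipole methods [8] are exponential in $d$. Discrepancy methods [4, 18] evaluate a kernel average to accuracy $\epsilon$ from about $1/\epsilon$ terms. At the scale $\epsilon=n^{-1/2}$ of sampling fluctuations, this already costs $n^{3/2}$ for all points, and that accuracy need not identify the medoid.

This paper gives an algorithm, `Med-sieve`, whose running time does not depend on the gaps. An adversary chooses the points, and the only randomness in the input is that a few of them are deleted. For $d=n^{o(1)}$ and coordinates of $n^{o(1)}$ bits, we prove the following.

- With $s\le n^{3/8}$ random deletions in expectation, the exact medoid is found in time $n^{2+o(1)}/s$ (Theorem 1).
- For $n$ independent samples from any distribution, it is found in time $n^{11/8+o(1)}$ (Corollary 1).
- These bounds hold for all Voronoi clusters at once, so they apply to the data-dependent clusters of $k$-medoids (Theorem 2).

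The main idea is to measure the gap between two points against the distance between them. We show that only about $dt^2/p$ points are nearly optimal at precision $t$ in this sense. Each such point can be steered into the top few positions by a statistically negligible change of the deletion probabilities, and the top few positions cannot hold many points. The algorithm then eliminates points at finer and finer precision. It samples distances as `Med-dit` does, but first subtracts an approximation of the distance matrix that is applied by fast matrix multiplication.

Our model is a form of smoothed analysis [21]. Random deletions were used as a perturbation for search trees in [12], and our counting bound plays the role of the winner gap of Beier and Vöcking [3]. The matrix approximation combines the shrinking step of Frequent Directions [11], a factor-by-factor sweep as in tensor trains [16], and random Fourier features [19]. A different combination of the first and third appears in [7]. Processing tensored features by fast matrix multiplication follows Valiant [23].

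Section 2 sets up the model, Section 3 gives the algorithm and its analysis, and Section 4 treats $k$-medoids. The two main ingredients are proved in the appendices.

## 2 PROBLEM FORMULATION

Let $\mathcal X$ be a multiset of at most $n$ points in $\mathbb R^d$, and let $V$ be its set of distinct points. With $\|\cdot\|$ the Euclidean norm, put
$$S(x)=\sum_{y\in\mathcal X}\|x-y\|.$$

**Definition 1** (The medoid problem). A medoid of $\mathcal X$ is a minimizer of $S$ over $V$. The medoid problem is to find one.

The *spread* of a point set is the ratio of its largest distance to its smallest nonzero distance. We write $\Phi\ge2$ for an upper bound on it. For $B$-bit integer coordinates, $\Phi=2^B\sqrt d$ will do. The notation $\tilde O$ hides factors $n^{o(1)}\log^{O(1)}(d\Phi)$, and $\omega$ is the exponent of matrix multiplication.

Time is counted in arithmetic operations, square roots, comparisons and random draws on real numbers. The exponentials used below are needed only to accuracy $1/\mathrm{poly}(nd\Phi)$, so each costs $\tilde O(1)$.

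We assume that all nonzero distances lie in $[1,\Phi]$ and that $\Phi$ is known. To arrange this, project $V$ on a uniformly random unit vector and sort. The least gap is at most the least distance, and with probability $1-O(n^{-2})$ it is at least a $1/(n^4\sqrt d)$ fraction of it. The distances from one point give the diameter within a factor of two. Rescaling by these estimates changes $\Phi$ by a polynomial factor.

Small gaps occur even for very simple data.

**Example 1.** Draw $n$ points uniformly from a circle. With high probability, all average distances lie within $O(\sqrt{\log n/n})$ of each other, while $\sigma$ is a constant. The bound (1) is then of order $n^2$.

### 2.1 The Random Deletion Model

An adversary chooses $y_1,\dots,y_n\in\mathbb R^d$ of spread at most $\Phi$, with repetitions allowed. Each is deleted independently with probability $p\in(0,1/2]$. The algorithm sees only the multiset $\mathcal X$ of survivors.

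For small $p$ this model approaches the worst case.

**Example 2.** Take any $\lfloor 1/(2p)\rfloor\le n/10$ points on the unit sphere. In an orthogonal plane, place an equilateral triangle of circumradius $100$ centered at the origin. Fill up the input with copies of its three vertices, in numbers as equal as possible. All the original points are equally far from each vertex. With probability at least $1/2-o(1)$, no original point is deleted and the vertices stay balanced. The medoid is then that of the original points.

So a truly subquadratic bound with only $n^{o(1)}$ deletions would give a truly subquadratic worst-case algorithm for points on a sphere.

### 2.2 Connection with Arm Elimination

An elimination algorithm for bandits [6] discards an arm once another arm is better by a given margin. Our margin is proportional to the distance between the two points.

**Definition 2.** A point $y$ *$t$-dominates* $x$ if $S(x)-S(y)>t\|x-y\|$. Let $B(t,N)$ be the set of $x\in V$ that are $t$-dominated by at most $N$ points of $V$.

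By the triangle inequality, $t$-domination is transitive. A medoid is never dominated. The set $B(t,N)$ contains the points that are hard to discard at precision $t$. Our main structural result, proved in Appendix 1, says that it is small.

**Proposition 1.** There is an absolute constant $C$ such that the following holds in the random deletion model on at most $n$ points. Let $h\ge1$ and $N$ be integers with
$$h^2\ge\log_2n,\qquad t\ge Ch^2\sqrt d,\qquad N\ge C^hdt^2/p.$$
Then $|B(t,N)|\le C^hN\log_2(2\Phi)$ with probability at least $1-2^{1-h^2}$.

## 3 ALGORITHM

Write $\mathcal X=\{x_1,x_2,\dots\}$ and let $D$ be its distance matrix, so that $S=D\mathbf 1$. We use the following approximation of $D$, constructed in Appendix 2.

**Proposition 2.** Let $r\le n$ be a positive integer. In time $\tilde O(ndr^{\omega-1}+dr^3)$ one can draw an implicitly represented real symmetric matrix $\tilde D$ and multiply it by a given vector. Whenever $x_i\ne x_j$,
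$$\mathbb E\,\|(\tilde D-D)(e_i-e_j)\|^2\le\frac{\beta n}{r^2}\,\|x_i-x_j\|^2,\qquad \beta=O(\log^2(nd\Phi)).$$
The first term of the time bound is the cost of $\tilde O(d)$ matrix products with dimensions $n,r,r$ in some order.

Independently of $\tilde D$, sample $m$ indices $j_1,\dots,j_m$ uniformly with replacement. Set $w=\frac{|\mathcal X|}{m}\sum_le_{j_l}$ and
$$\hat S=Dw+\tilde D(\mathbf 1-w).$$
Once $\tilde D(\mathbf 1-w)$ is known, each entry of $\hat S$ costs $O(md)$.

We have $\hat S-S=(D-\tilde D)(w-\mathbf 1)$. Given $\tilde D$, the difference $\hat S(x_i)-\hat S(x_j)$ is therefore unbiased, with variance at most $\frac nm\|(D-\tilde D)(e_i-e_j)\|^2$. Take
$$m=m(t)=\lceil 64\beta n^2/(r^2t^2)\rceil .$$
By Proposition 2 the mean squared error is at most $t^2\|x_i-x_j\|^2/64$.

Let $\hat\Delta(x,z)$ be the median of $\hat S(x)-\hat S(z)$ over $O(\log n)$ independent repetitions. By the inequalities of Chebyshev and Chernoff, with probability at least $1-n^{-3}$,
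$$\big|\hat\Delta(x,z)-(S(x)-S(z))\big|\le\tfrac t4\|x-z\|\quad\text{for all }x,z\in V.\tag{2}$$

The parameters of the algorithm are
$$h=\lceil\sqrt{5\log_2n}\,\rceil,\quad N(t)=\lceil C^hdt^2/p\rceil,\quad r=\lceil(nd/p)^{1/(\omega+1)}\rceil,\quad t_0=\max\{\sqrt n/r,\;Ch^2\sqrt d\}.$$

**Algorithm 1** `Med-sieve`

1. If $d^2/p\ge n$, compute all distances and return a medoid.
2. Set $A\leftarrow V$ (the active points) and $Z\leftarrow\emptyset$ (the pivots).
3. For $i=\lceil\log_2n\rceil,\dots,1,0$, with $t=2^it_0$:
   - Add to $Z$ a uniform sample, with replacement, of $\lceil4|A|\ln n/N(t)\rceil$ points of $A$.
   - Compute the repetitions of $\hat S$ on $A\cup Z$, with $m=m(t)$.
   - Remove from $A$ each $x$ such that $\hat\Delta(x,z)>\frac{3t}4\|x-z\|$ for some $z\in Z$.
4. Compute $S$ exactly on $A$ and return a minimizer.

**Theorem 1.** On every input, `Med-sieve` returns a medoid with probability $1-O(n^{-2})$. In the random deletion model, with probability $1-O(n^{-2})$, it runs in time
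$$\tilde O\Big(nd\,(nd/p)^{\frac{\omega-1}{\omega+1}}+nd^3/p\Big).\tag{3}$$

The bound $\omega\le9/4$ [15] gives $\frac{\omega-1}{\omega+1}\le\frac5{13}$. If $d=n^{o(1)}$ and $s=pn\le n^{3/8}$, then (3) is $\tilde O(n^2/s)$. With schoolbook matrix multiplication the same proof gives $\tilde O(n^2/\sqrt s)$, which is still truly subquadratic for $s=n^c$.

**Corollary 1.** Let $P$ be any distribution on $\mathbb R^d$. Suppose that $2n$ independent samples from $P$ have spread at most $\Phi$ with probability $1-\delta$. Then, with probability $1-\delta-O(1/n)$, the exact medoid of $n$ independent samples is found in time
$$\tilde O\big((nd)^{2\omega/(\omega+1)}+nd^3\big)\le\tilde O\big((nd)^{18/13}+nd^3\big).$$
If $d=n^{o(1)}$, it is found in time $\tilde O(n^{11/8})$.

**Remark 1.** The algorithm need not know $p$. One can run it for $p=1/2,1/4,\dots,2^{-\lceil\log_2n\rceil}$ in parallel and take the first answer. This multiplies the time and the error probability by $O(\log n)$.

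**Remark 2.** If $\omega=2$, the exponent in Corollary 1 is $4/3$. We do not know whether almost linear time is possible for every distribution. The results are asymptotic, and we make no claim about practical speed.

*Proof of Theorem 1.* In the case of step 1, the cost is $O(n^2d)\le O(nd^3/p)$. Otherwise $nd/p\le n^2$, so $r\le n$ and Proposition 2 applies.

With probability $1-O(n^{-2})$, two events hold in every round. The first is (2). The second is that every point with more than $N(t)$ $t$-dominators in $A$ has one among the new pivots. For a given point and round, this fails with probability at most $n^{-4}$. Assume both events.

By (2), round $t$ removes every point that a pivot $t$-dominates. It removes only points that a pivot $(t/2)$-dominates. No medoid is ever removed, so the output is correct.

We claim that $A\subseteq B(t,N(t))$ after round $t$. Let $x$ survive the round, and let $y$ $t$-dominate $x$. Suppose $y$ was removed in an earlier round, whose parameter was at least $2t$. Then some pivot $t$-dominates $y$. By transitivity that pivot $t$-dominates $x$, which is impossible because pivots stay in $Z$. Thus all $t$-dominators of $x$ were active at the start of the round. None of them is a pivot, so there are at most $N(t)$.

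Since $C^h=n^{o(1)}$, Proposition 1 gives
$$|B(t,N(t))|=\tilde O(N(t))\quad\text{in all rounds}\tag{4}$$
with probability $1-O(n^{-4})$. Hence $|A|=\tilde O(N(t))$ at the start of round $t$. In the first round this holds because $N(t)\ge n$. Later it follows from the claim for round $2t$. In particular, $|Z|=\tilde O(1)$ throughout.

A round costs $\tilde O\big(ndr^{\omega-1}+dr^3+(|A|+|Z|)\,d\,m(t)+|A||Z|d\big)$, and step 4 costs $\tilde O(N(t_0)\,nd)$. The total is
$$\tilde O\Big(ndr^{\omega-1}+dr^3+\frac{n^2d^2}{p\,r^2}+\frac{nd^3}p\Big).\tag{5}$$
Our choice of $r$ balances the first and third terms. As $\omega\ge2$, we also have $r^3=O(nd/p)$. This gives (3). ∎

*Proof of Corollary 1.* Draw $2n$ samples and delete each with probability $1/2$. Exactly $n$ survive with probability $\Omega(n^{-1/2})$, independently of the sample values. Given that event, the survivors are $n$ independent samples from $P$. Apply Theorem 1 with parameters $2n$ and $1/2$. The conditioning raises its failure probability to $O(n^{-3/2})$.

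For the last statement, take $r=\lceil n^{5/16}\rceil$ instead. Le Gall and Urrutia [10, Table 3] show that a product with dimensions $r^3,r,r$, in any order, costs $O(r^{4.2})$. A product with dimensions $n,r,r$ therefore costs $O(r^{4.4})=O(n^{11/8})$. This replaces $nr^{\omega-1}$ in (5), and $n^2/r^2\le n^{11/8}$. ∎

## 4 APPLICATION TO $k$-MEDOIDS

The alternating $k$-medoids algorithm [17] assigns each point to the nearest of $k$ centers, with ties going to the first such center. It then replaces each center by a medoid of its cluster. The clusters depend on the data, so Theorem 1 does not apply to them directly. The tail bound in Proposition 1 is strong enough to cover all possible clusters together.

**Theorem 2.** Let $k=o(\log n)$, and run `Med-sieve` with $h=\lceil\sqrt{(k+4)\log_2n}\,\rceil$. In the random deletion model, the data has the following property with probability $1-O(n^{-3})$. For every choice of $k$ centers from $\mathcal X$ and every resulting cluster, `Med-sieve` finds a medoid of the cluster within time (3), with probability $1-O(n^{-2})$.

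For independent samples, the same holds with the time bounds of Corollary 1 and with probability $1-\delta-O(1/n)$ over the data.

Thus every iteration is carried out exactly within these bounds, however the initial centers were chosen.

*Proof.* Before the deletions, form the clusters of $y_1,\dots,y_n$ for every $k$-tuple of centers among these points. There are at most $kn^k$ clusters. Every cluster that can arise in $\mathcal X$ is the set of survivors of one of them.

Apply Proposition 1 to each cluster and each of the $O(\log n)$ values of $t$. The total failure probability is $O(kn^k\log n\cdot n^{-k-4})=O(n^{-3})$. We still have $C^h=n^{o(1)}$, so (4) holds for every cluster. This is the only property of the data used in the proof of Theorem 1. Independent samples are handled by conditioning, as in Corollary 1. ∎

## References

[1] V. Bagaria, G. M. Kamath, V. Ntranos, M. J. Zhang, D. Tse. Medoids in almost linear time via multi-armed bandits. arXiv:1711.00817.

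[2] T. Z. Baharav, D. N. Tse. Ultra fast medoid identification via correlated sequential halving. arXiv:1906.04356.

[3] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

[4] M. Charikar, M. Kapralov, E. Waingarten. A quasi-Monte Carlo data structure for smooth kernel evaluations. arXiv:2401.02562.

[5] D. Eppstein, J. Wang. Fast approximation of centrality. *J. Graph Algorithms Appl.*, 2004.

[6] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[7] M. Ghashami, D. Perry, J. M. Phillips. Streaming kernel principal component analysis. *AISTATS*, 2016.

[8] L. Greengard, V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 1987.

[9] P. Indyk. Sublinear time algorithms for metric space problems. *STOC*, 1999.

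[10] F. Le Gall, F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. arXiv:1708.05622.

[11] E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.

[12] B. Manthey, R. Reischuk. Smoothed analysis of binary search trees. *Theoret. Comput. Sci.*, 2007.

[13] J. Newling, F. Fleuret. A sub-quadratic exact medoid algorithm. arXiv:1605.06950.

[14] K. Okamoto, W. Chen, X.-Y. Li. Ranking of closeness centrality for large-scale social networks. *FAW*, 2008.

[15] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026. See also the exposition by A. Amanov, M. van den Berg and J. Zuiddam, arXiv:2610.30054.

[16] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.

[17] H.-S. Park, C.-H. Jun. A simple and fast algorithm for K-medoids clustering. *Expert Syst. Appl.*, 2009.

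[18] J. M. Phillips, W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete Comput. Geom.*, 2020.

[19] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[20] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.

[21] D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

[22] L. N. Trefethen, J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 2014.

[23] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 2015.

# Appendices

Both appendices use the classical identity (see [20])
$$s=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-as^2})\,a^{-3/2}\,da,\qquad s\ge0.\tag{6}$$

## 1 Few Points Are Hard to Discard

### 1.1 Steering a Point to the Top

Adding a copy of $x$ to the data raises $S(y)-S(x)$ by $\|x-y\|$. The next lemma imitates this effect by small changes of weight spread over many points.

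**Lemma 1.** There is an absolute constant $C_0\ge1$ with the following property. Let $U\subset\mathbb R^d$ be finite, and let $\Gamma\subseteq U$ consist of $N$ points in a ball of radius $2$. Then there is a set $U^-\subseteq U$ with $|U^-|<N/2$ such that every $x\in\Gamma\setminus U^-$ has a vector $f\in\mathbb R^U$ satisfying the conditions below, where $\varphi(y)=\sum_uf_u\|y-u\|$.

- (a) $\|f\|_1\le C_0\sqrt d$, $\ \|f\|_2\le C_0\sqrt{d/N}$ and $\|f\|_\infty\le C_0d/N$.
- (b) $|\varphi(y)-\varphi(y')|\le C_0\|y-y'\|$ whenever $\|y-y'\|\ge1$.
- (c) $\varphi(y)-\varphi(x)\ge\frac12\|x-y\|$ for all $y\in U\setminus U^-$ with $\|x-y\|\ge1$.

*Proof.* Center the ball at the origin.

*Step 1: two inequalities.* For a finitely supported $w$ with $\sum_uw_u=0$, let $\mathcal E(w)=-\sum_{u,v}w_uw_v\|u-v\|$. By (6),
$$2\sqrt\pi\,\mathcal E(w)=\int_0^\infty\sum_{u,v}w_uw_ve^{-a\|u-v\|^2}a^{-3/2}\,da.$$
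Expand the factor $e^{2a\langle u,v\rangle}$ as a power series. Every term is a positive semidefinite kernel. Keeping the first two shows that the inner sum is at least
$$\min(1,2a)\,\Big\|\sum_uw_ue^{-a\|u\|^2}(1,u)\Big\|^2.$$
Define
$$\psi(u)=\frac{(1,u)}{1+\|u\|^2}=\int_0^\infty e^{-a}e^{-a\|u\|^2}(1,u)\,da\in\mathbb R^{d+1}.$$
Since $2\sqrt\pi\int_0^\infty e^{-2a}a^{3/2}(1+\frac1{2a})\,da<2$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_uw_u\psi(u)\Big\|^2\le2\mathcal E(w).\tag{7}$$
In particular, $\mathcal E$ is a nonnegative quadratic form. Cauchy–Schwarz for this form gives, for all $y,y'\in\mathbb R^d$,
$$\Big|\sum_uw_u(\|y-u\|-\|y'-u\|)\Big|\le\sqrt{2\|y-y'\|\,\mathcal E(w)}.\tag{8}$$

*Step 2: approximating $\psi$ by distance functions.* Put $R=10^7$, $R'=2+\sqrt{8R}$ and $\lambda=10^{-6}/(2d+2)$. Let $U_0$ be the set of points of $U$ with norm at most $R$. Let $D_0$ be its distance matrix, and let $\Psi$ have rows $\psi(u)$ for $u\in U_0$.

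For $F\in\mathbb R^{U_0\times(d+1)}$ and $b\in\mathbb R^{d+1}$, define the residual $E=\Psi+D_0F-\mathbf 1b^\top$, with rows $E_u$. Call $(F,b)$ *admissible* if the columns of $F$ sum to zero, all $\|E_u\|\le R'$, and every unit vector $c$ satisfies
$$\|Fc\|_1^2\le\frac2\lambda,\qquad\|Fc\|_2^2\le\frac4{\lambda N},\qquad\|Fc\|_\infty\le\frac{2R'}{\lambda N},\qquad\mathcal E(Fc)\le2.$$
The admissible pairs form a compact convex set.

Let $\mu$ be a probability vector on $U_0$ with entries at most $2/N$. We find an admissible pair with
$$\sum_u\mu_u\|E_u\|^2\le10^{-6}.\tag{9}$$
Let $W=\mathrm{diag}(\sqrt{\mu_u})$, and let $\Pi$ be the orthogonal projection onto the complement of the unit vector $W\mathbf 1$. Define
$$K=-\Pi WD_0W\Pi,\qquad G=\Pi W\Psi,\qquad H=(K+\lambda I)^{-1}G.$$
Take $F=WH$ and $b^\top=\mu^\top(\Psi+D_0F)$.

For any $v$, the vector $W\Pi v$ sums to zero and $v^\top Kv=\mathcal E(W\Pi v)$. By (7), $GG^\top\preceq2K$. Hence
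$$H^\top(K+\lambda I)H=G^\top(K+\lambda I)^{-1}G\preceq2I.$$
Since $\Pi H=H$, the columns of $F$ sum to zero, and $\mathcal E(Fc)+\lambda\|Hc\|^2\le2$ for unit $c$. This gives the bounds on $\mathcal E(Fc)$, $\|Fc\|_1$ and $\|Fc\|_2$.

By (8) and $\|\psi\|\le1$, any two rows of $\Psi+D_0F$ differ by at most $R'$. Thus $\|E_u\|\le R'$. Finally,
$$WE=\Pi W(\Psi+D_0F)=G-KH=\lambda H.$$
So row $u$ of $F$ is $\mu_uE_u/\lambda$, which gives the bound on $\|Fc\|_\infty$. Also $\sum_u\mu_u\|E_u\|^2=\lambda^2\|H\|_F^2\le2\lambda(d+1)$, which is (9).

The left side of (9) is convex in $(F,b)$ and linear in $\mu$. By the minimax theorem, a single admissible pair satisfies (9) for all such $\mu$. Fix that pair, and let $U^-=\{u\in U_0:\|E_u\|>10^{-3}\}$. If $|U^-|\ge N/2$, the uniform distribution on $U^-$ would violate (9). Hence $|U^-|<N/2$.

*Step 3: the weights.* For $x\in\Gamma\setminus U^-$, let $c_x=(\|x\|^2-1,-2x)$. Then $\|c_x\|\le5$ and
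$$\langle c_x,\psi(y)\rangle=\frac{\|x-y\|^2}{1+\|y\|^2}-1.$$
Take $f=\frac1N\mathbf 1_\Gamma-100Fc_x$, extended by zero outside $U_0$. Admissibility gives (a).

The first term of $f$ contributes a $1$-Lipschitz function to $\varphi$. By (8), the second contributes at most $1000\sqrt{\|y-y'\|}$ to $|\varphi(y)-\varphi(y')|$. This gives (b).

For (c), let $s=\|x-y\|\ge1$. The first term contributes at least $s-8$ to $\varphi(y)-\varphi(x)$, because $\Gamma$ has diameter at most $4$. If $y\in U_0\setminus U^-$, the second contributes
$$100\,\langle c_x,\ \psi(y)-\psi(x)-E_y+E_x\rangle\ \ge\ 100\Big(\frac{s^2}{1+(s+2)^2}-\frac1{100}\Big)\ \ge\ 9.$$
If $y\notin U_0$, then $s\ge R-2$, and the total is at least $s-8-1000\sqrt s\ge s/2$. ∎

### 1.2 Proof of Proposition 1

*Step 1: a partition fixed before the deletions.* Start from the set of distinct points among the $y_j$. While at least $N$ points remain, take a smallest ball that is centered at a remaining point and contains at least $N$ remaining points. Remove $N$ of them as a *cell*. Fewer than $N$ points are left over.

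A *class* is the union of the cells whose balls have radii in one interval $[2^a,2^{a+1})$. There are at most $\log_2(2\Phi)$ classes. When considering a class $U$, we rescale so that $2^a=1$. This does not affect domination. All of $U$ was present when its first cell was chosen, so minimality of that ball gives
$$\text{each }x\in U\text{ has fewer than }N\text{ points of }U\text{ at distance less than }1.\tag{10}$$

Apply Lemma 1 to each cell $\Gamma$ of $U$, and let $U^\circ$ be the union of the resulting sets $\Gamma\setminus U^-$. It contains more than half of $U$. Repeat the entire construction on the union of the sets $U\setminus U^\circ$.

After at most $h^2+1$ passes, every point is either left over or lies in exactly one set $U^\circ$. The total number of classes is at most $\min\{n,(h^2+1)\log_2(2\Phi)\}$.

*Step 2: a chain of events.* Fix a class $U$. Put
$$\kappa=6C_0+2,\qquad\tau_i=\kappa^it,\qquad M=60h4^hN,\qquad\eta=2^{-5h^2}.$$
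For $0\le i\le h$, let $B_i$ be the set of $x\in U^\circ\cap V$ that are $\tau_i$-dominated by at most $(2i+1)N$ points of $U\cap V$. Let $\Omega_i$ be the event $|B_i|\ge M+(h-i)N$. Note that $B(t,N)\cap U^\circ\subseteq B_0$. We will prove
$$\mathbb P(\Omega_i)\le4^{-h}\,\mathbb P(\Omega_{i+1})+4n\eta/M\qquad(0\le i<h).\tag{11}$$

For $x\in U$, let $\mathcal T_x$ be the event that $x\in V$ and at most $4hN$ points $y\in U\cap V$ have $S(y)\le S(x)$. In any outcome, at most $4hN$ of these events occur. To see this, consider the point with the largest $S(x)$ among those for which $\mathcal T_x$ occurs.

*Step 3: changing the deletion probabilities.* Fix $i<h$ and $x\in U^\circ$. Take $f$, $\varphi$ and $U^-$ from Lemma 1 for $x$ and its cell, and put $T=6\tau_i$. For each $u\in U$, choose one index $j$ with $y_j=u$ and change its deletion probability to $p-Tf_u$. Call the new law $\mathbb P'$.

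By (a) and the hypothesis on $N$,
$$\frac{T\|f\|_\infty}p\le\frac{6C_0}{t}\Big(\frac\kappa C\Big)^h,\qquad\frac{T^2\|f\|_2^2}p\le36C_0^2\Big(\frac{\kappa^2}C\Big)^h.$$
For any prescribed constant $C_1\ge2$, both are at most $1/(C_1h^2)$ once $C$ is large. In particular, $\mathbb P'$ is well defined.

The likelihood ratio $d\mathbb P'/d\mathbb P$ is $\prod_u(1+\xi_u)\le\exp(\sum_u\xi_u)$. Here $\xi_u=-Tf_u/p$ if the chosen index is deleted, and $\xi_u=Tf_u/(1-p)$ otherwise. Under $\mathbb P'$, the $\xi_u$ are independent and bounded by $1/(C_1h^2)$. Their sum has mean at most $2/(C_1h^2)$ and variance at most $4/(C_1h^2)$. For large $C_1$, Bernstein's inequality gives $\mathbb P'(\sum_u\xi_u>2)\le\eta$. So every event $\mathcal A$ satisfies
$$\mathbb P'(\mathcal A)\le e^2\,\mathbb P(\mathcal A)+\eta.\tag{12}$$

Couple the two laws by using one uniform variable per index, and mark the second outcome with primes. The index chosen for $u$ changes status with probability $T|f_u|$, independently of the others. For large $C$, the following two statements hold except with probability $\eta$.

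- (i) At most $N$ indices change status.
- (ii) For all $y,y'\in U$, the quantity $(S'-S)(y)-(S'-S)(y')$ is within $\tau_i\|y-y'\|$ of $T(\varphi(y)-\varphi(y'))$.

For (i), the expected number of changes is $T\|f\|_1\le N/6$, so Chernoff's bound gives failure probability at most $2^{-N}$.

For (ii), the stated value is the mean. After division by $\|y-y'\|$, the deviation is a sum of independent centered terms bounded by $1$, with total variance at most $6C_0\tau_i\sqrt d$. By Bernstein's inequality, it exceeds $\tau_i$ in absolute value with probability at most
$$2\exp\big(-\tau_i/(13C_0\sqrt d)\big)\le2\exp\big(-Ch^2/(13C_0)\big).$$
There are at most $n^2\le4^{h^2}$ pairs, so a union bound applies.

*Step 4: the effect of the change.* Suppose that the first outcome lies in $\Omega_i$, that $x\in B_i$, and that (i) and (ii) hold.

First, the second outcome lies in $\Omega_{i+1}$. Let $z\in B_i\cap V'$. Suppose $y\in U\cap V$ has $\|y-z\|\ge1$ and does not $\tau_i$-dominate $z$ in the first outcome. By (b) and (ii),
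$$S'(z)-S'(y)\le(\tau_i+6C_0\tau_i+\tau_i)\|y-z\|=\tau_{i+1}\|y-z\|.$$
By (i) and (10), it follows that $z$ has at most $(2i+3)N$ $\tau_{i+1}$-dominators in $U\cap V'$. So $B_i\cap V'\subseteq B'_{i+1}$, and $|B'_{i+1}|\ge|B_i|-N$.

Second, if $x\in V'$, the second outcome lies in $\mathcal T_x$. Suppose $y\in(U\cap V)\setminus U^-$ has $\|x-y\|\ge1$ and does not $\tau_i$-dominate $x$ in the first outcome. By (c) and (ii),
$$S'(y)-S'(x)\ge(-\tau_i+3\tau_i-\tau_i)\|x-y\|>0.$$
The other points of $U\cap V'$ number at most $N+N/2+N+(2i+1)N\le4hN$.

Given a first outcome with $x\in V$, we have $x\in V'$ with probability at least $1-T|f_x|/(1-p)\ge1/2$. Together with (12), this gives
$$\tfrac12\,\mathbb P(\Omega_i,\ x\in B_i)\le\mathbb P'(\Omega_{i+1}\cap\mathcal T_x)+\eta\le e^2\,\mathbb P(\Omega_{i+1}\cap\mathcal T_x)+2\eta.$$
Summing over $x\in U^\circ$ yields
$$M\,\mathbb P(\Omega_i)\le8e^2hN\,\mathbb P(\Omega_{i+1})+4n\eta.$$
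Since $8e^2<60$, this proves (11).

*Step 5: conclusion.* Iterating (11) gives $\mathbb P(\Omega_0)\le4^{-h^2}+n\eta$. There are at most $n\le2^{h^2}$ classes. So, with probability at least $1-2^{1-h^2}$, no class has $\Omega_0$, and then
$$|B(t,N)|\le(h^2+1)\big(N+(M+hN)\log_2(2\Phi)\big)\le C^hN\log_2(2\Phi).\qquad∎$$

## 2 The Approximate Distance Matrix

### 2.1 Entrywise Products

We write $\circ$ for the entrywise product.

**Lemma 2.** Let $K=K_1\circ\dots\circ K_J$ have at most $n$ rows. Suppose $K_j=\sum_{b=1}^q\mu_{jb}\,u_{jb}u_{jb}^*$, where each $(\mu_{jb})_b$ is a probability vector and all entries of the vectors $u_{jb}$ have modulus one. For $r\le n$, one can draw a Hermitian matrix $\tilde K$ with
$$\mathbb E(\tilde K-K)^2\preceq\frac{2n}{r^2}K.$$
Drawing it and multiplying it by a vector take time $\tilde O\big(Jq^3(nr^{\omega-1}+r^3)\big)$, up to logarithmic factors in $Jq$.

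*Proof.* Start from $L_0=\mathbf 1\mathbf 1^\top$. Suppose $L_{j-1}=BB^*$, where $B$ has $r$ columns. Then $L_{j-1}\circ K_j=YY^*$, where $Y$ consists of the $q$ blocks $\sqrt{\mu_{jb}}\,\mathrm{diag}(u_{jb})B$.

Jacobi's method, with a heap to select the largest off-diagonal entry, finds in time $\tilde O((rq)^3)$ a unitary $Q$ such that the off-diagonal part of $Q^*Y^*YQ$ has norm at most $1/J$. Let $\lambda_i$ be the diagonal entries, and let $\delta_j$ be the $r$-th largest. Let $\Theta$ be diagonal, with entry $\delta_j/\lambda_i$ if $\lambda_i>\delta_j$ and entry $1$ otherwise. Put
$$F_j=YQ\Theta Q^*Y^*,\qquad L_j=YQ(I-\Theta)Q^*Y^*.$$
Both matrices are positive semidefinite, and $L_j$ has a factor with fewer than $r$ nonzero columns. Moreover,
$$\|F_j\|\le\delta_j+1/J,\qquad\operatorname{tr}F_j=\sum_i\min(\lambda_i,\delta_j)\ge r\delta_j.$$

Since $K_j$ has unit diagonal, $\operatorname{tr}L_{j-1}=\operatorname{tr}L_j+\operatorname{tr}F_j$. Thus $\sum_j\operatorname{tr}F_j\le n$, and
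$$\sum_j\|F_j\|\le n/r+1\le2n/r.\tag{13}$$
Telescoping the identities $L_{j-1}\circ K_j=L_j+F_j$ gives
$$K=L_J+\sum_jF_j\circ K_{j+1}\circ\dots\circ K_J.$$

Draw independent indices $b_j$ with probabilities $\mu_{jb}$. Let $z_j$ be the entrywise product of the vectors $u_{ib_i}$ with $i>j$, and set
$$X=\sum_j\mathrm{diag}(z_j)\,F_j\,\mathrm{diag}(z_j)^*.$$
Then $\mathbb EX=K-L_J\preceq K$. By (13), $0\preceq X\preceq(2n/r)I$, so $\mathbb EX^2\preceq(2n/r)K$. Let $\tilde K$ be $L_J$ plus the average of $r$ independent copies of $X$. Then $\mathbb E(\tilde K-K)^2\preceq\frac1r\mathbb EX^2$, as required.

To compute $\tilde Kw$, fix $j$ and place the $r$ copies of $\bar z_j\circ w$ in the columns of one matrix. Multiply it by $F_j$ in factored form. Then multiply each column entrywise by its $z_j$, and add the columns. This step, and the construction of $F_j$ and $L_j$, use $O(q^2)$ products with dimensions $n,r,r$. Each costs $\tilde O(nr^{\omega-1})$. ∎

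### 2.2 Proof of Proposition 2

Let $\ell=\lceil C_2\log(nd\Phi)\rceil$ for a large constant $C_2$.

*Step 1: distances as sums of Gaussians.* We use the following form of the trapezoidal rule [22, Theorem 5.1]. Suppose a function is analytic in the strip $|\mathrm{Im}\,z|<1$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $M$ on every horizontal line of the strip. Then the rule with step $1/\ell$ has error at most $2M/(e^{2\pi\ell}-1)$.

Substitute $a=e^z$ in (6). In the strip, the integrand $(1-\exp(-e^zs^2))e^{-z/2}$ has modulus at most $\min(2,e^{\mathrm{Re}\,z}s^2)\,e^{-\mathrm{Re}\,z/2}$, so $M=O(s)$. Dropping the nodes with $|z|>\ell$ gives, for $0\le s\le\Phi$,
$$s=\sum_a\alpha_a(1-e^{-as^2})+O(\Phi^2e^{-\ell/2}),\qquad\alpha_a=\frac1{2\ell\sqrt{\pi a}}.\tag{14}$$
Here $a$ ranges over the $2\ell^2+1$ numbers $e^{j/\ell}$ with $|j|\le\ell^2$.

*Step 2: Gaussians as entrywise products.* Fix $a$, and let $G_{ij}=e^{-a\|x_i-x_j\|^2}$. Put $g=10\ell$. For a pair $i,j$ and a coordinate $c$, let $\tau_c=\sqrt{2a/g}\,(x_{ic}-x_{jc})$. Then $G_{ij}$ is the product, over $c$, of $g$ copies of $e^{-\tau_c^2/2}$.

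Replace each of these $dg$ factors by
$$\theta_\nu(\tau)=\sum_{|b|\le g^2}\mu_b\,e^{2\pi\mathrm i\,b\nu\tau},\qquad\mu_b\propto e^{-2\pi^2b^2\nu^2},\qquad\sum_b\mu_b=1.$$
Each factor has its own independent $\nu$, uniform in $[\frac1{2g},\frac1g]$ and shared by all pairs $i,j$. The resulting real matrix $K$ has the form required by Lemma 2, with $J=dg$ and $q=2g^2+1$.

Poisson summation gives
$$\sqrt{2\pi}\,\nu\sum_{b\in\mathbb Z}e^{-2\pi^2b^2\nu^2}e^{2\pi\mathrm i\,b\nu\tau}=\sum_{l\in\mathbb Z}e^{-(\tau-l/\nu)^2/2}.$$
Therefore
$$\theta_\nu(\tau)=\exp\big(-\tfrac12\operatorname{dist}(\tau,\nu^{-1}\mathbb Z)^2\big)+O(e^{-g^2/8}),\qquad|\theta_\nu|\le1.$$

If all $|\tau_c|\le g/2$, it follows that $|K_{ij}-G_{ij}|=O(dg\,e^{-g^2/8})$.

Otherwise some $|\tau_c|>g/2$, and $G_{ij}\le e^{-g^2/8}$. For this $c$, the number $\nu\tau_c$ is uniform on an interval of length at least $1/4$. With probability at least $1/2$, it is at distance at least $1/20$ from $\mathbb Z$, and the factor is then $O(e^{-g^2/800})$. This happens for at least one of the $g$ copies, except with probability $2^{-g}$.

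In both cases,
$$\mathbb E(K_{ij}-G_{ij})^2=O(e^{-6\ell}).\tag{15}$$

*Step 3: assembling $\tilde D$.* Let $v=e_i-e_j$ and $s=\|x_i-x_j\|\ge1$. We have $v^\top Gv\le2as^2$ and $as^2\ge e^{-\ell}$. By (15),
$$\mathbb E\,v^\top Kv=O(as^2),\qquad\mathbb E\|(K-G)v\|^2=O(ne^{-6\ell})=O(nas^2/r^2).$$
Let $\tilde G_a$ be the real part of the matrix $\tilde K$ from Lemma 2. It is symmetric, and taking real parts does not increase the error on a real vector. Hence
$$\mathbb E\|(\tilde G_a-G)v\|^2=O(nas^2/r^2).$$

Define $\tilde D=\sum_a\alpha_a(\mathbf 1\mathbf 1^\top-\tilde G_a)$. By (14) and Minkowski's inequality,
$$\big(\mathbb E\|(\tilde D-D)v\|^2\big)^{1/2}=O\Big(\frac{s\sqrt n}r\sum_a\alpha_a\sqrt a+\sqrt n\,\Phi^2e^{-\ell/2}\Big)=O\Big(\frac{\ell s\sqrt n}r\Big).$$
This is the stated bound, with $\beta=O(\ell^2)$. The time is that of $O(\ell^2)$ applications of Lemma 2 with $J=O(d\ell)$ and $q=O(\ell^2)$. ∎
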